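# A short convergence proof for an extragradient-type method for nonmonotone quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extragradient-type method for quasi-equilibrium problems in $\mathbb{R}^n$, due to Van, Strodiot, Nguyen and Vuong, is revisited. The bifunction is continuous and convex in its second argument, the constraint mapping is $\star$-nonexpansive and lower semicontinuous, and some fixed point of this mapping solves the Minty equilibrium problem. A short self-contained proof is given of their theorem that every infinite sequence generated by the method converges to a solution. The proof needs no bound on subgradients and no distinction between vanishing and nonvanishing step sizes. It is also shown that the line search can fail to terminate, and that a cap on the number of trials removes this defect while preserving convergence.

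**Keywords:** Quasi-equilibrium problem; Extragradient-type method; Nonmonotone bifunction; Line search; Elementary proof

## 1 Introduction

This paper gives a short proof of the main theorem of Van, Strodiot, Nguyen and Vuong [1, Theorem 3.11]. That theorem concerns quasi-equilibrium problems, in which the feasible set of an equilibrium problem [2] is replaced by a set $K(x)$ that moves with the unknown. It asserts that the sequence generated by an extragradient-type method converges to a solution. No monotonicity is required. Besides convexity and continuity conditions, the hypotheses are that $K$ is $\star$-nonexpansive and has a fixed point that solves the Minty equilibrium problem.

The method builds separating half-spaces by a line search of the kind used by Iusem and Svaiter [3] and by Solodov and Svaiter [4]. Ye and He [5] dispensed with monotonicity for variational inequalities by retaining all these half-spaces. Their idea was carried over to equilibrium problems in [6, 7] and to moving constraints in [1]. Other methods for nonmonotone problems with a fixed feasible set are studied in [8, 9, 10].

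The only earlier proof of the theorem known to us is the original one. It passes through nine propositions and an intermediate theorem. It also relies on a demiclosedness principle, a convergence theorem for Fejér monotone sequences and a continuity theorem for subdifferentials [11, Theorem 24.5]. Its main part bounds four sequences of subgradients, extracts successive subsequences, and splits into two cases according to whether the step sizes stay away from zero. The proofs of the related results [8, Theorem 4.10] and [9, Theorem 1] also use bounds on the normals of the half-spaces, subsequences and the same two cases.

Our proof begins as in [1, 5], with a Fejér argument showing that the iterates converge to a fixed point of $K$ lying in all the half-spaces. The simplification is in showing that this point is a solution, and it rests on two observations. First, the subgradient inequality at a slightly translated point shows directly that the accepted trial point of the line search approaches the current iterate. This removes every estimate on subgradients. Second, the preceding trial point gives a single inequality, valid at every iteration whatever the step size. Two substitutions in that inequality finish the proof.

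Examining the last rejected trial and appealing to uniform continuity are classical devices for Armijo rules; see, for example, [12]. A different perturbation argument, for normalized subgradients of quasiconvex functions, appears in [10, proof of Theorem 1].

Sect. 2 contains the assumptions and two standard lemmas, and Sect. 3 contains the proof. Sect. 4 treats the separate question of whether the line search terminates. Contrary to a statement in [1], it need not, and we give a repair that is covered by the same proof.

## 2 Preliminaries and two lemmas

Let $X\subseteq\mathbb{R}^n$ be nonempty, closed and convex, and let $P_C$ denote the projection onto a nonempty closed convex set $C$. Given a bifunction $f$ and a multivalued mapping $K$ from $X$ to $X$, the problem is

$$QE(f,K)\qquad \text{find } x^*\in K(x^*) \text{ with } f(x^*,y)\ge 0 \text{ for all } y\in K(x^*).$$

We write $T(x)=P_{K(x)}x$, so that

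$$Fix(K):=\{x\in X\mid x\in K(x)\}=\{x\in X\mid T(x)=x\}.$$

The following hypotheses, which are those of [1], are in force throughout.

**Assumption (A)**

(A1) $f$ is real-valued on $\Delta\times\Delta$ for an open convex set $\Delta\supseteq X$. For each $x\in X$, $f(x,x)=0$ and $f(x,\cdot)$ is convex on $X$.

(A2) $f$ is continuous on $\Delta\times\Delta$.

(A3) The values of $K$ are nonempty, closed, convex and bounded subsets of $X$.

(A4) $K$ is $\star$-nonexpansive, which means that $T$ is nonexpansive on $X$. It is also lower semicontinuous: if $x^k\to x$ in $X$ and $y\in K(x)$, then there are $w^k\in K(x^k)$ with $w^k\to y$.

(A5) $S_*:=\{p\in Fix(K)\mid f(z,p)\le 0 \text{ for all } z\in X\}\neq\emptyset$.

Subgradients are taken on the open set $\Delta$. Thus, for $z\in X$, the relation $g\in\partial_2f(z,z)$ means that

$$\langle g,y-z\rangle\le f(z,y)\quad\text{for all } y\in\Delta. \tag{1}$$

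The method presupposes that such subgradients exist. They do when $f(z,\cdot)$ is convex on $\Delta$, which is the setting in which [1, Lemma 2.1] treats them. Inequality (1) is the only property of subgradients that we use.

**Lemma 2.1** *Let $\{(p^k,q^k)\}$ be a bounded sequence in $X\times X$, and let $\tilde p^k,\tilde q^k\in\mathbb{R}^n$ satisfy $\tilde p^k-p^k\to0$ and $\tilde q^k-q^k\to0$. Then $\tilde p^k,\tilde q^k\in\Delta$ for large $k$, and $f(\tilde p^k,\tilde q^k)-f(p^k,q^k)\to0$.*

**Proof.** The points $(p^k,q^k)$ lie in a compact subset of $X\times X$. This subset has a compact neighbourhood inside $\Delta\times\Delta$, on which $f$ is uniformly continuous. $\square$

The second lemma is the usual optimality condition for a proximal step (compare [1, Proposition 3.2]).

**Lemma 2.2** *Let $x\in X$, and let $y$ minimize $f(x,\cdot)+\frac12\|\cdot-x\|^2$ over $K(x)$. Then*

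$$f(x,y)+\|x-y\|^2\le f(x,w)+\|x-y\|\,\|x-w\|\quad\text{for all } w\in K(x). \tag{2}$$

**Proof.** Compare $y$ with $y+t(w-y)\in K(x)$, where $0<t\le1$. Using the convexity of $f(x,\cdot)$ and dividing by $t$, we get

$$0\le f(x,w)-f(x,y)+\langle y-x,w-y\rangle+\tfrac t2\|w-y\|^2 .$$

Let $t\to0$, write $\langle y-x,w-y\rangle=\langle y-x,w-x\rangle-\|x-y\|^2$, and apply the Cauchy–Schwarz inequality. $\square$

## 3 Convergence of the Algorithm

The method of [1] is as follows.

**Algorithm 1**

**Step 0** Choose $x^0\in X$, constants $c,\alpha\in\,]0,1[$ and weights $\mu_k\in[a,b]\subset\,]0,1[$. Start with $k=0$.

**Step 1** Let $y^k$ be the minimizer of $f(x^k,\cdot)+\frac12\|\cdot-x^k\|^2$ over $K(x^k)$. Stop if $y^k=x^k$.

**Step 2** For $m=0,1,2,\dots$, form the trial point $z^{k,m}=x^k+\alpha^m(y^k-x^k)$ and take $g^{k,m}\in\partial_2f(z^{k,m},z^{k,m})$. Accept the first $m$ for which

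$$\langle g^{k,m},x^k-y^k\rangle\ge c\,\|x^k-y^k\|^2. \tag{3}$$

For this $m$, put $\alpha_k=\alpha^m$, $z^k=z^{k,m}$, $g^k=g^{k,m}$ and

$$H_k=\{x\in\mathbb{R}^n\mid\langle g^k,x-z^k\rangle\le0\}.$$

**Step 3** With $C_k=X\cap H_0\cap\dots\cap H_k$, put

$$u^k=P_{C_k}x^k,\qquad x^{k+1}=\mu_kx^k+(1-\mu_k)T(u^k).$$

Increase $k$ by one and return to Step 1.

The point $y^k$ exists and is unique, since it minimizes a continuous strictly convex function over a compact convex set. If the algorithm stops in Step 1, then $x^k\in K(x^k)$, and (2) shows that $x^k$ solves $QE(f,K)$. For $p\in S_*$, inequality (1) gives $\langle g^k,p-z^k\rangle\le f(z^k,p)\le0$. Hence every $C_k$ contains $S_*$, and Step 3 is well defined. By convexity, all iterates and trial points lie in $X$.

In the rest of this section, $\{x^k\}$ is an infinite sequence generated by Algorithm 1, and $C_\infty=\bigcap_kC_k$. We first give the Fejér argument of [1] in condensed form.

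**Proposition 3.1** *The sequence $\{x^k\}$ converges to a point $x^*\in C_\infty\cap Fix(K)$.*

**Proof.** The set $C_\infty\cap Fix(K)$ contains $S_*$, so it is nonempty. For any $p$ in it, the nonexpansiveness of $T$ and the projection inequality give

$$\|T(u^k)-p\|^2\le\|u^k-p\|^2\le\|x^k-p\|^2-\|x^k-u^k\|^2 .$$

Consequently,

$$\begin{aligned}\|x^{k+1}-p\|^2&=\mu_k\|x^k-p\|^2+(1-\mu_k)\|T(u^k)-p\|^2-\mu_k(1-\mu_k)\|x^k-T(u^k)\|^2\\&\le\|x^k-p\|^2-(1-b)\|x^k-u^k\|^2-a(1-b)\|x^k-T(u^k)\|^2 .\end{aligned}$$

Thus $\|x^k-p\|$ is nonincreasing, $x^k-u^k\to0$ and $x^k-T(u^k)\to0$.

Let $x^*$ be a limit point of the bounded sequence $\{x^k\}$. Along a subsequence, both $u^k$ and $T(u^k)$ tend to $x^*$, so $T(x^*)=x^*$. Each closed set $C_N$ contains $u^k$ for all $k\ge N$, so $x^*\in C_\infty$. We may therefore take $p=x^*$. Then $\|x^k-x^*\|$ is nonincreasing and has a subsequence tending to $0$, so $x^k\to x^*$. $\square$

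We can now prove [1, Theorem 3.11].

**Theorem 3.2** *Under Assumption (A), every infinite sequence $\{x^k\}$ generated by Algorithm 1 converges to a solution $x^*$ of $QE(f,K)$, and $x^*\in C_\infty$.*

**Proof.** Let $x^*$ be the limit given by Proposition 3.1. We must show that $f(x^*,\cdot)\ge0$ on $K(x^*)$. Put $r_k=\|x^k-y^k\|$, and note that $T(x^k)\in K(x^k)$ and $T(x^k)\to T(x^*)=x^*$.

*(i) The sequence $\{r_k\}$ is bounded.* Comparison with $T(x^k)$ shows that the optimal values in Step 1 are bounded above by some $M\ge0$. If $r_k>1$, let $e^k=x^k+(y^k-x^k)/r_k\in X$. By convexity,

$$r_kf(x^k,e^k)\le f(x^k,y^k)\le M-\tfrac12r_k^2,$$

and so $r_k\le2M-2f(x^k,e^k)$. The right-hand side is bounded, because $\{x^k\}$ is bounded, $\|e^k-x^k\|=1$ and $f$ is continuous. Hence $\{r_k\}$, $\{y^k\}$ and $\{z^k\}$ are bounded.

*(ii) We have $z^k-x^k\to0$.* Recall that $x^k-z^k=\alpha_k(x^k-y^k)$ with $\alpha_k\le1$. Using in turn the test (3), the inclusion $x^*\in H_k$ and inequality (1), we obtain for large $k$

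$$c\,\|x^k-z^k\|^2\le\langle g^k,x^k-z^k\rangle\le\langle g^k,x^k-x^*\rangle\le f(z^k,\,z^k+x^k-x^*). \tag{4}$$

The last term tends to $0$ by Lemma 2.1, since $f(z^k,z^k)=0$ and $x^k-x^*\to0$.

*(iii) The main inequality.* Let $t_k=\min\{1,\alpha_k/\alpha\}$. Then $\hat z^k=x^k+t_k(y^k-x^k)$ is one of the trial points of Step 2; let $\hat g^k$ be the subgradient taken there. Either $t_k=1$ or this trial was rejected, so (1) gives

$$f(\hat z^k,y^k)\ge(1-t_k)\langle\hat g^k,y^k-x^k\rangle\ge-c\,r_k^2. \tag{5}$$

Moreover, $\|\hat z^k-x^k\|\le\|z^k-x^k\|/\alpha\to0$. By Lemma 2.1,

$$\varepsilon_k:=f(\hat z^k,y^k)-f(x^k,y^k)\to0.$$

Inequality (5) says that $f(x^k,y^k)\ge-c\,r_k^2-\varepsilon_k$. Inserting this in (2) yields

$$(1-c)\,r_k^2\le f(x^k,w)+r_k\|x^k-w\|+\varepsilon_k\quad\text{for all } w\in K(x^k). \tag{6}$$

*(iv) Conclusion.* With $w=T(x^k)$, the right-hand side of (6) tends to $0$, so $r_k\to0$. Now let $y\in K(x^*)$, and use (A4) to choose $w^k\in K(x^k)$ with $w^k\to y$. With $w=w^k$, inequality (6) gives in the limit $0\le f(x^*,y)$. $\square$

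## 4 An Example and a Safeguard

The proof of the theorem is complete. We turn to the claim, made after Proposition 3.2 of [1], that Step 2 ends after finitely many trials whenever $y^k\ne x^k$.

This is true if $x^k\in K(x^k)$. Indeed, if every trial were rejected, then as in (5) we would have $f(z^{k,m},y^k)\ge-c\,r_k^2$ for all $m$, and hence $f(x^k,y^k)\ge-c\,r_k^2$. But (2) with $w=x^k$ gives $f(x^k,y^k)\le-r_k^2$, a contradiction.

If $x^k\notin K(x^k)$, the claim can fail, even for the test problem of [1, Sect. 4]. There

$$X=[-1,1]^2,\qquad f(x,y)=|x_1+x_2|\,(\|y\|^2-\|x\|^2),\qquad K(x)=\{y\mid\|y\|\le\|x\|/2\}.$$

Assumption (A) holds with $\Delta=\mathbb{R}^2$, $T(x)=x/2$ and $S_*=\{0\}$. Take $x^0=(1,-1)$. Then $f(x^0,\cdot)\equiv0$, so $y^0=x^0/2\neq x^0$. Every trial point lies on the line $x_1+x_2=0$, so $g^{0,m}=0$ for all $m$. The test (3) reads $0\ge c/2$ and is never passed.

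Assumption (A) therefore does not guarantee that Algorithm 1 produces a next iterate, and [1, Theorem 3.11] has to be read as a statement about the runs in which it does. The following modification removes this restriction.

**Algorithm 2** Proceed as in Algorithm 1, but at iteration $k$ try only $m=0,\dots,k$ in Step 2. If all these trials are rejected, put $z^k=x^k$, $g^k=0$ and $H_k=\mathbb{R}^n$, and go to Step 3.

**Theorem 4.1** *Let Assumption (A) hold, with subgradients as in Sect. 2. For every $x^0\in X$, Algorithm 2 either stops at a solution of $QE(f,K)$ or generates an infinite sequence that converges to a solution belonging to $C_\infty$.*

**Proof.** Step 2 is now finite and we still have $S_*\subseteq H_k$, so every iteration is well defined. A stop in Step 1 gives a solution by (2).

Suppose that the sequence is infinite. The proofs of Proposition 3.1 and of part (i) of Theorem 3.2 are unchanged. Part (ii) still holds, since (4) applies when a trial is accepted and $z^k=x^k$ otherwise. In part (iii), when all trials are rejected, take $t_k=\alpha^k$, so that $\hat z^k=z^{k,k}$. This trial was rejected, so (5) holds. For every $k$ we then have

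$$\|\hat z^k-x^k\|\le\max\{\|z^k-x^k\|/\alpha,\ \alpha^kr_k\},$$

and the right-hand side tends to $0$. Hence (6) holds with $\varepsilon_k\to0$, and part (iv) applies. $\square$

## 5 Conclusions

The convergence theorem of [1] has been proved under its original hypotheses from a Fejér estimate and the two inequalities (4) and (6). The only tools are convexity, the projection inequality and compactness. The same argument covers a capped line search, with which the method is well defined from every starting point in $X$.

Finite dimension is essential to the way we obtain the limit point in Proposition 3.1 and the boundedness and uniform continuity of $f$ near bounded subsets of $X\times X$. An extension to Hilbert spaces would need substitutes for these steps.

## References

[1] Van NTT, Strodiot JJ, Nguyen VH, Vuong PT. An extragradient-type method for solving nonmonotone quasi-equilibrium problems. Optimization 2018;67:651–664. Statement numbers refer to Research Report 2017-12, ORCOS, Vienna University of Technology.

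[2] Blum E, Oettli W. From optimization and variational inequalities to equilibrium problems. Math. Stud. 1994;63:123–145.

[3] Iusem AN, Svaiter BF. A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization 1997;42:309–321.

[4] Solodov MV, Svaiter BF. A new projection method for variational inequality problems. SIAM J. Control Optim. 1999;37:765–776.

[5] Ye M, He Y. A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. 2015;60:141–150.

[6] Strodiot JJ, Vuong PT, Van NTT. A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces. J. Glob. Optim. 2016;64:159–178.

[7] Dinh BV, Kim DS. Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space. J. Comput. Appl. Math. 2016;302:106–117.

[8] Burachik RS, Díaz Millán R. A projection algorithm for non-monotone variational inequalities. arXiv:1609.09569.

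[9] Deng L, Hu R, Fang Y. A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022.

[10] Yen LH, Muu LD. An extragradient algorithm for quasiconvex equilibrium problems without monotonicity. arXiv:2112.03483.

[11] Rockafellar RT. Convex Analysis. Princeton: Princeton University Press; 1970.

[12] Calamai PH, Moré JJ. Projected gradient methods for linearly constrained problems. Math. Program. 1987;39:93–116.
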